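\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ow}{\overline{\mathbf{w}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\X}{\mathbf{X}}

\begin{document}

\title{Sharp Large-Batch Limits of Batch-Size Control for Federated Averaging with Device Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batch-size control accelerates wireless \emph{federated learning} (FL) by spending local computation to save communication rounds. Yang, Wang, and Huang base such control on the law $N=\alpha/(\epsilon-\beta/B)$ between the number of rounds $N$ and the global batch size $B$. Their derivation requires $\eta LH\le1$, where $\eta$ is the learning rate, $L$ the smoothness constant, and $H$ the number of local steps. We determine how far this law can be improved at large batch sizes. The setting is federated averaging with batch-proportional weights, smooth non-convex losses in unrestricted dimension, and unbiased gradients of variance $\sigma^2$ per sample. Each round has a signal-to-noise ratio $\gamma=HB\epsilon/(\kappa\sigma^2)$, where $\kappa$ is an effective number of devices. Given any preset schedule of learning rates, local steps, and batch sizes, and a sufficiently large initial loss gap, we construct an instance with identical datasets on which every round with $(1+\eta L)^{2H}\ge C_0(1+\gamma)$ makes no progress. Here $C_0$ is a universal constant. For $\eta\le1/L$, and provided that the last round may end early, an upper bound matches this threshold at large batch sizes. The best progress per round is then asymptotic to an explicit multiple of $\frac12\ln\gamma$, and the multiple is largest at $\eta\approx0.77/L$. For long training runs with bounded work per round, this gives the leading term of the minimum \emph{end-to-end} (E2E) latency, including its constant, as the mean upload time grows. In that limit, allocations whose largest share stays bounded away from one lose a factor of exactly two.
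\end{abstract}

\section{Introduction}

Mobile networks are expected to train models on data held by edge devices, often under tight deadlines. The standard method for this task is \emph{federated averaging} (FedAvg), in which each device takes several stochastic gradient steps and a server averages the resulting models~\cite{mcmahan}. Since uploads are slow, it pays to compute more in each round if fewer rounds are then needed. Since devices differ in speed, the server must also decide how to divide this computation.

Batch-size control addresses both decisions~\cite{song,dynamite,yang}. Yang, Wang, and Huang~\cite{yang} describe the \emph{communication-and-computation} (C$^2$) tradeoff for non-convex losses by the round--batch law $N=\alpha/(\epsilon-\beta/B)$. They minimize the resulting latency by assigning batches so that all devices finish together. The law comes from an upper bound that requires $\eta LH\le1$. It therefore never certifies fewer than $2L\Delta/\epsilon$ rounds, where $\Delta$ is the initial loss gap. With infinite batches, however, FedAvg is gradient descent, and one long round visits a nearly stationary point. The law thus leaves open how much a large finite batch is worth, and how this depends on its division among devices.

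Existing convergence theory does not settle the question. The bounds of Zhou and Cong~\cite{zhou} and of Koloskova \emph{et al.}~\cite{koloskova} also require order $L\Delta/\epsilon$ rounds at every batch size. Luo \emph{et al.}~\cite{luo} reduce this term when the loss is nearly convex. For convex losses and identical data, Woodworth \emph{et al.}~\cite{woodworth} and Glasgow, Yuan, and Ma~\cite{glasgow} determine the rate of FedAvg up to constants. Recent work treats convex losses with heterogeneous data~\cite{patel} and the effect of local batch sizes on the stationary bias~\cite{tang}. For non-convex losses with identical data, both~\cite{glasgow} and Fradin, Richt\'arik, and Tyurin~\cite{fradin} note the absence of a lower bound for FedAvg. Qin, Etesami, and Uribe~\cite{qin} give a non-convex example that fails for $\eta LH\ge2$, but its devices have different objectives. Algorithm-independent time bounds~\cite{tyurin} allow a device to train alone, so they do not measure the cost of averaging.

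In this paper, we determine the large-batch limit of the C$^2$ tradeoff for FedAvg, including its constant. Our results are worst-case statements under the assumptions of~\cite{yang}, with no restriction on the dimension. The main findings are as follows.

\begin{itemize}
\item \textbf{A converse for every preset schedule:} Learning rates, local steps, and batch sizes may change arbitrarily between rounds. Once $L\Delta/\epsilon$ exceeds an explicit overhead, all rounds with $(1+\eta L)^{2H}\ge C_0(1+\gamma)$ can be made useless at once. The instance depends on the schedule, has bounded gradient noise, and gives every device the same dataset.

\item \textbf{A sharp round--batch law:} Let $\eta\le1/L$, and allow the last round to end early. If no device holds more than half of the batch and $(1+\eta L)^{H}$ exceeds a universal constant, the batch size needed in long runs is $\Theta\big(\kappa\sigma^2(1+\eta L)^{2H}/(H\epsilon)\big)$. For any division of the batch and the best $H$, long runs need a number of rounds proportional to $1/\ln(B/\kappa)$ as $B\to\infty$. We find the constant of proportionality.

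\item \textbf{The latency limit with slow and fast fading:} For long runs with bounded work per round and finite mean upload time $\bar T$, we obtain the leading term of the minimum E2E latency as $\bar T\to\infty$. It is smaller than the guarantee of~\cite{yang} by a factor of order $\ln\bar T$. It doubles if the largest share of the batch must stay bounded away from one.
\end{itemize}

Several ideas in the proofs are borrowed. Drori and Shamir~\cite{drori} used orthogonal noise directions and smooth interpolation to build losses on which noise offsets the descent of single-device SGD. The interpolation criterion appears in~\cite{taylor}, and our proof of it follows the convex-envelope formula of~\cite{azagra}. The exact progress of a noiseless gradient step is due to Abbaszadehpeivasti, de Klerk, and Zamani~\cite{akz}. Frankle \emph{et al.}~\cite{frankle} observed experimentally that two SGD runs from one starting point can have a poor average. The new ingredient here is a construction that amplifies noise at the largest possible rate and then turns the contributions of all devices, whatever their batch sizes, into an increase of the loss at their average.

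Section~\ref{sec:model} gives the model and metrics. Section~\ref{sec:conv} presents the convergence bounds and the scaling law. Section~\ref{sec:latency} derives the latency limit, and Section~\ref{sec:end} concludes. All proofs are in the Appendix.

\section{Models and Metrics}\label{sec:model}

We use the system of~\cite{yang}, with one server and $K\ge2$ devices, and let every control variable depend on the round.

\subsection{Federated Learning Model}

A \emph{schedule} specifies, for each round $n=1,\dots,N$, a learning rate $\eta_n>0$, a number of local steps $H_n\ge1$, and integer batch sizes $b_{k,n}\ge1$. It is preset, meaning that it does not depend on the sampled data. It may depend on the entire sequence of channel states. The global batch size is $B_n=\sum_kb_{k,n}$, and the \emph{share} of device $k$ is $p_{k,n}=b_{k,n}/B_n$.

Let $F:\mathbb R^D\to\mathbb R$ be the global loss. All devices start at the origin. In round $n$, device $k$ performs
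\begin{equation}
\w_{k,n}^{(h+1)}=\w_{k,n}^{(h)}-\eta_n\g_{k,n}^{(h)},\qquad 0\le h<H_n,
\end{equation}
where $\g_{k,n}^{(h)}$ is a mini-batch gradient of size $b_{k,n}$ at $\w_{k,n}^{(h)}$. The \emph{averaged models} are
\begin{equation}
\ow_n^{(h)}=\sum_{k=1}^Kp_{k,n}\w_{k,n}^{(h)},\qquad 0\le h\le H_n,
\end{equation}
and every device starts round $n+1$ from $\ow_n^{(H_n)}$. A schedule is \emph{constant} if its parameters do not depend on $n$, in which case we drop the index.

\subsection{Device Heterogeneity Model}

Processing one sample takes $W$ operations, and device $k$ performs $f_k$ operations per second. Its upload in round $n$ takes $T_{k,n}^{\sf cmm}$ seconds. This time is constant in $n$ under slow fading and varies under fast fading. Round $n$ lasts
\begin{equation}
\tau_n=\max_k\Big(T_{k,n}^{\sf cmm}+\frac{H_nWb_{k,n}}{f_k}\Big).
\end{equation}
We treat $W$ and the upload times as given parameters, independent of the instance, and write $f_\Sigma=\sum_kf_k$.

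\subsection{Performance Metrics}

\subsubsection{Convergence}
An output rule selects one averaged model $\hat\w$, possibly at random. A schedule is \emph{$\epsilon$-feasible} if some output rule achieves $\E\|\nabla F(\hat\w)\|^2\le\epsilon$ on every instance, in every dimension, that satisfies Assumptions~\ref{as:smooth}--\ref{as:noise} below. For a constant schedule, $N_\epsilon$ denotes the least feasible number of rounds.

Our converse allows any output rule. Our upper bound draws the index $(n,h)$ before training, so the server obtains $\hat\w$ by ending round $n$ after $h$ steps. The metric of~\cite{yang} corresponds to a uniformly random round boundary. Lemma~\ref{lem:boundary} describes the effect of that restriction.

\subsubsection{E2E Latency}
The latency of a schedule is $T_{\sf e2e}=\sum_{n=1}^N\tau_n$.

\section{Limits of Batch-Size Regulated Convergence}\label{sec:conv}

In this section, we extend the convergence bound of~\cite{yang} to all $\eta\le1/L$ and prove a converse. The two results together give the scaling law.

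\subsection{Preliminaries}

\begin{Assumption}[Smoothness]\label{as:smooth}
$F$ is differentiable and $\nabla F$ is $L$-Lipschitz.
\end{Assumption}

\begin{Assumption}[Bounded Gap]\label{as:gap}
$F(\mathbf 0)-\inf F\le\Delta$.
\end{Assumption}

\begin{Assumption}[Gradient Noise]\label{as:noise}
Given the past, the gradients $\g_{k,n}^{(h)}$ are independent across devices, have means $\nabla F(\w_{k,n}^{(h)})$, and have variances at most $\sigma^2/b_{k,n}$, where $\sigma>0$.
\end{Assumption}

Put $a_n=\eta_nL$. The \emph{gain} and the \emph{nominal progress} of round $n$ are
\begin{equation}
A_n=(1+a_n)^{H_n},\qquad \pi_n=H_na_n\,(1-a_n/4)_+ .
\end{equation}
The gain bounds the factor by which $H_n$ gradient steps can separate two points. The \emph{effective number of devices} and the \emph{signal-to-noise ratio} (SNR) of the round are
\begin{equation}
\kappa_n=\Big(\sum_{k:\,p_{k,n}\le1/2}\sqrt{p_{k,n}}\Big)^2,\qquad
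\gamma_n=\frac{H_nB_n\epsilon}{\kappa_n\sigma^2}.
\end{equation}
We always have $1/B_n\le\kappa_n\le K$. Equal batches give $\kappa_n=K$. If all devices but one use a single sample and $B_n\ge 2K$, then $\kappa_n=(K-1)^2/B_n$.

For $a_n<4$, progress and gain are related by
\begin{equation}\label{eq:rho}
\pi_n=\rho(a_n)\ln A_n,\qquad \rho(a)=\frac{a(1-a/4)}{\ln(1+a)}.
\end{equation}
The maximum $\rho^*$ of $\rho$ on $(0,4)$ is attained at some $a^*\in(0,1)$, as shown in Appendix~\ref{app:cor}. Numerically, $a^*\approx0.77$ and $\rho^*\approx1.089$.

\subsection{Convergence Analysis}

\begin{Theorem}[Achievability]\label{thm:upper}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:noise} hold and $\eta_n\le1/L$ for all $n$. There is a random output index, whose distribution depends only on the schedule and $L$, such that for every $\theta\in(0,1)$,
\begin{equation}\label{eq:upper}
(1-\theta)\,\E\|\nabla F(\hat\w)\|^2\le
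\underbrace{\frac{L\Delta}{\sum_n\pi_n}}_{\text{initial gap}}
+\frac1\theta\max_n\bigg[
\underbrace{\frac{2a_n\sigma^2}{B_n}}_{\text{sampling}}
+\underbrace{\frac{32\kappa_n\sigma^2(A_n-1)^2}{H_nB_n}}_{\text{averaging}}\bigg].
\end{equation}
\end{Theorem}
\noindent\textit{Proof:} See Appendix~\ref{app:upper}.

For $\eta LH\le1$ and equal batches, \eqref{eq:upper} has the same order as the bound in~\cite{koloskova}. Beyond that range, the averaging term grows exponentially in $H$, and it reaches $\epsilon$ when $A_n^2$ is of order $\gamma_n$. Our main result shows that this growth really occurs, with the same base and the same dependence on the shares.

\begin{Theorem}[Converse]\label{thm:lower}
There are universal constants $C_0,C_1\ge1$ with the following property. Take any schedule, and call round $n$ \emph{supercritical} if $A_n^2\ge C_0(1+\gamma_n)$ and \emph{subcritical} otherwise. Suppose that
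\begin{equation}\label{eq:budget}
\sum_{n\ \mathrm{subcritical}}\pi_n+V<\frac{L\Delta}{\epsilon},
\qquad\text{where}\quad V=C_1\max_n\frac{1+\pi_n}{\kappa_n\min_kp_{k,n}}.
\end{equation}
Then there is an $\epsilon'>\epsilon$ such that, for every $\delta\in(0,1)$, some instance satisfying Assumptions~\ref{as:smooth}--\ref{as:noise} has both of the following properties.
\begin{enumerate}
\item All devices sample with replacement from the same finite dataset, and every sample gradient is within $\sigma$ of $\nabla F$ everywhere.
\item With probability at least $1-\delta$, every local model and every averaged model in all $N$ rounds satisfies $\|\nabla F\|^2\ge\epsilon'$.
\end{enumerate}
In particular, the schedule is not $\epsilon$-feasible.
\end{Theorem}
\noindent\textit{Proof:} See Appendices~\ref{app:gadget} and~\ref{app:lower}.

The overhead $V$ does not accumulate over rounds. It equals $C_1\max_n(1+\pi_n)$ for equal batches and is always at most $2C_1\max_nH_nB_n^2$. By \eqref{eq:rho}, every $\epsilon$-feasible schedule satisfies
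\begin{equation}\label{eq:capacity}
\rho^*\sum_{n=1}^N\Big[\tfrac12\ln(1+\gamma_n)+\tfrac12\ln C_0\Big]\ \ge\ \frac{L\Delta}{\epsilon}-V .
\end{equation}

In the hard instance, all devices descend a common slope. During a supercritical round, noise also moves them off a ridge in mutually orthogonal directions. Near the end of the round, their paths turn toward a shared direction. The weighted average then lands on a flat hilltop that no device has visited. The height of this hill equals the descent along the slope, so the round ends at the loss value where it began.

\subsection{Round--Batch Scaling Law}

The law of~\cite{yang} has a pole at the batch size $\beta/\epsilon$. The next result locates the true pole when the gain is large.

\begin{Corollary}[Critical Batch Size]\label{cor:critical}
Consider a constant schedule with $\eta\le1/L$, $A^2\ge2C_0$, and no share above $1/2$. Let
\begin{equation}
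B_{\sf c}=\frac{\kappa\sigma^2(1+\eta L)^{2H}}{H\epsilon}.
\end{equation}
If $B\le B_{\sf c}/(2C_0)$ and $L\Delta/\epsilon>V$, then $N_\epsilon=\infty$. If $B\ge34B_{\sf c}/\theta^2$ for some $\theta\in(0,1/2)$, then
\begin{equation}
\frac{L\Delta/\epsilon-V}{\pi}\le N_\epsilon\le\Big\lceil\frac{L\Delta/\epsilon}{(1-2\theta)\pi}\Big\rceil ,
\end{equation}
where $\pi=Ha(1-a/4)$ is the nominal progress per round.
\end{Corollary}

\begin{Corollary}[Sharp Scaling Law]\label{cor:law}
Fix $K,L,\sigma,\epsilon$ and $\eta\le1/L$, and consider constant schedules. As $B\to\infty$, uniformly over the division of $B$ among the devices,
\begin{equation}\label{eq:law}
\inf_{H\ge1}\ \limsup_{\Delta\to\infty}\ \frac{N_\epsilon}{L\Delta/\epsilon}
=\frac{2+o(1)}{\rho(\eta L)\,\ln\dfrac{B\epsilon}{\kappa\sigma^2}} .
\end{equation}
The same holds with $\liminf$ in place of $\limsup$.
\end{Corollary}
\noindent\textit{Proof of both corollaries:} See Appendix~\ref{app:cor}.

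\begin{Remark}[Effect of a Weak Device]
Let $K=2$ and give the second device one sample per step. Its aggregation weight is only $1/B$, and $\kappa=1/B$. By \eqref{eq:law}, long runs then need asymptotically half as many rounds as with equal batches. Removing the device would let the number of rounds fall as $1/H$ without limit. A device of vanishing weight therefore still limits the benefit of local steps to a logarithmic factor.
\end{Remark}

The logarithmic improvement in \eqref{eq:law} requires the freedom to end the last round early. Without it, the order $L\Delta/\epsilon$ obtained in~\cite{yang} cannot be improved.

\begin{Lemma}[Output at Round Boundaries]\label{lem:boundary}
If the output must be a round-boundary model, then every $\epsilon$-feasible constant schedule with $\eta\le1/L$ has $N\ge\frac25\big(L\Delta/\epsilon-\frac12\big)$.
\end{Lemma}
\noindent\textit{Proof:} See Appendix~\ref{app:boundary}.

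\section{Latency Limit with Slow and Fast Fading}\label{sec:latency}

Since \eqref{eq:capacity} is a sum over rounds, it also applies to schedules that follow the channel. In this section, we use it to find the minimum latency when uploads are the bottleneck.

\subsection{Problem Formulation}

Fix a sequence of upload times for which
\begin{equation}
\bar T=\lim_{N\to\infty}\frac1N\sum_{n=1}^N\max_kT_{k,n}^{\sf cmm}
\end{equation}
exists and is finite. This covers slow fading and almost every realization of i.i.d.\ fast fading with integrable upload times. It excludes untruncated Rayleigh fading at fixed power, for which the reciprocal rate has infinite mean. The sequence is known when the schedule is chosen.

Let $\bar S=f_\Sigma\bar T/W$ be the number of samples that the devices can process in time $\bar T$. As in~\cite{yang}, we cap the work per round. The cap $S_{\max}\ge\bar S$ is arbitrary, but it does not grow with $\Delta$. The minimum latency is
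\begin{equation}\label{eq:problem}
T^*(\Delta)=\inf\big\{T_{\sf e2e}:\ \text{the schedule is $\epsilon$-feasible and } H_nB_n\le S_{\max}\text{ for all }n\big\}.
\end{equation}
Given $p_0\in[1/K,1)$, let $T^*_{\sf bal}(\Delta)$ be the same infimum over \emph{balanced} schedules, meaning those with $p_{k,n}\le p_0$ for all $k$ and $n$.

\subsection{Asymptotically Optimal Batch-Size Control}

\begin{Theorem}[Minimum Latency]\label{thm:latency}
Fix $K$, $\{f_k\}$, $W$, $L$, $\sigma$, $\epsilon$, and $p_0$. Then
\begin{equation}\label{eq:latency}
\limsup_{\Delta\to\infty}\frac{T^*(\Delta)}{L\Delta/\epsilon}=(1+o(1))\frac{\bar T}{\rho^*\ln\bar S},
\qquad
\limsup_{\Delta\to\infty}\frac{T^*_{\sf bal}(\Delta)}{L\Delta/\epsilon}=(2+o(1))\frac{\bar T}{\rho^*\ln\bar S},
\end{equation}
and the same holds with $\liminf$. The $o(1)$ terms vanish as $\bar T\to\infty$, uniformly in the upload sequence and in $S_{\max}$. Both limits are attained by constant schedules with
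\begin{equation}\label{eq:design}
\eta=\frac{a^*}{L},\qquad B=K\Big\lceil\frac{\bar S}{K\ln^2\bar S}\Big\rceil,\qquad
H=\Big\lfloor\frac{\ln\big(B\epsilon/(\kappa\sigma^2)\big)}{2\ln(1+a^*)}\Big\rfloor .
\end{equation}
The first schedule gives one sample to every device but one. The second uses equal batches.
\end{Theorem}
\noindent\textit{Proof:} See Appendix~\ref{app:latency}.

On the scale of \eqref{eq:latency}, the convergence bound of~\cite{yang} certifies a latency of at least $2\bar T$. Theorem~\ref{thm:latency} improves this by a factor of order $\ln\bar S$ and shows that no schedule in \eqref{eq:problem} has a smaller leading term. In particular, following the channel from round to round does not change that term. When devices have equal upload times, the latency-equalizing rule of~\cite{yang} makes shares proportional to speeds. It is then balanced, so it is asymptotically at least twice as slow as the optimum, even with $\eta$, $H$, and $B$ retuned.

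\section{Conclusion}\label{sec:end}

We have determined the large-batch limit of the C$^2$ tradeoff for non-convex FedAvg with batch-proportional weights. In long runs, a round can be made useless once $H\ln(1+\eta L)$ exceeds $\frac12\ln(1+\gamma)$ by a universal constant. Together with the upper bound, this threshold gives the leading constants of the round--batch law and of the minimum latency.

Several questions remain. Our constant $C_0$ is large, and the converse does not give the tight rate at low SNR. The hard instance uses position-dependent noise whose sample losses are not uniformly smooth, and we do not know whether the same constants hold for additive noise. Finally, the converse does not cover controllers that react to sampled gradients, other aggregation rules, or training on one device alone.

\appendix

In the proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower} and of Lemma~\ref{lem:boundary}, we take $L=1$. This loses nothing, since replacing $(F,\eta_n,\sigma,\epsilon,\Delta)$ by $(F/L,\eta_nL,\sigma/L,\epsilon/L^2,\Delta/L)$ preserves the iterates, $\gamma_n$, and $L\Delta/\epsilon$. Within a round we drop the index $n$ and write $q=(1+a)^2$.

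\subsection{Smooth Interpolation}

A \emph{jet} is a triple $(\x,\g,v)$ consisting of a point, a gradient, and a value. Two jets are \emph{compatible} if
\begin{equation}\label{eq:compat}
\Big|v-v'-\tfrac12\langle\g+\g',\x-\x'\rangle\Big|\le\tfrac14\|\x-\x'\|^2-\tfrac14\|\g-\g'\|^2 .
\end{equation}
The following lemma is known~\cite{taylor,azagra,drori}. We include its short proof.

\begin{Lemma}\label{lem:interp}
Any two jets of a $1$-smooth function are compatible. Conversely, every nonempty family of pairwise compatible jets $(\x_i,\g_i,v_i)$ in a Euclidean space belongs to a $1$-smooth function $F$ with $F\ge\inf_i\big(v_i-\frac12\|\g_i\|^2\big)$.
\end{Lemma}

\begin{proof}
Let $U_i^\pm(\y)=v_i+\langle\g_i,\y-\x_i\rangle\pm\frac12\|\y-\x_i\|^2$. Minimizing $U_i^+-U_j^-$ over $\y$ shows that \eqref{eq:compat} is equivalent to $U_j^-\le U_i^+$ and $U_i^-\le U_j^+$. A $1$-smooth function lies between these paraboloids, which proves the first claim.

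For the converse, let $Q(\y)=\frac12\|\y\|^2$ and $U=\inf_iU_i^+$. The function $U+Q$ is an infimum of quadratics with Hessian $2I$, and it has the affine minorants $U_j^-+Q$. Its convex conjugate is therefore proper and $\frac12$-strongly convex, so $(U+Q)^{**}$ is convex and $2$-smooth. Hence $F=(U+Q)^{**}-Q$ is $1$-smooth. Since $U_i^-\le F\le U_i^+$, it has the prescribed jets. If $\mu=\inf_i(v_i-\frac12\|\g_i\|^2)$ is finite, then $\mu+Q$ is a convex minorant of $U+Q$, so $F\ge\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix a step, and write $\x=\ow^{(h)}$, $\x'=\ow^{(h+1)}$, $\g=\nabla F(\x)$, and $\g'=\nabla F(\x')$. Let $\x^+=\x-a\g$ and $\g^+=\nabla F(\x^+)$. Applying \eqref{eq:compat} to $\x$ and $\x^+$ gives
\begin{equation}\label{eq:exactstep}
F(\x^+)\le F(\x)-\frac{a(3-a)}4\|\g\|^2-\frac a4\|\g^+\|^2-\frac{1-a}{4}\|\g^+-\g\|^2 .
\end{equation}
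The last term can be dropped because $a\le1$. Next,
\[
\x'=\x^+-a(\dd^{(h)}+\boldsymbol\xi),\qquad \dd^{(h)}=\sum_kp_k\nabla F(\w_k^{(h)})-\g,
\]
where $\boldsymbol\xi$ has conditional mean zero and variance at most $\sum_kp_k^2\sigma^2/b_k=\sigma^2/B$. Put $Y=\E\|\dd^{(h)}\|^2+\sigma^2/B$. Smoothness and Young's inequality give
\begin{align*}
\E F(\x')&\le\E F(\x^+)+\frac{a\theta}8\E\|\g^+\|^2+\frac{2a}\theta\E\|\dd^{(h)}\|^2+\frac{a^2}2Y,\\
\E\|\g^+\|^2&\ge\Big(1-\frac\theta2\Big)\E\|\g'\|^2-\frac{2a^2}\theta Y .
\end{align*}
Combining these with \eqref{eq:exactstep}, we obtain
\begin{equation}\label{eq:onestep}
(1-\theta)\Big[\frac{a(3-a)}4\E\|\g\|^2+\frac a4\E\|\g'\|^2\Big]
\le\E F(\x)-\E F(\x')+\frac a\theta\Big(3\E\|\dd^{(h)}\|^2+\frac{a\sigma^2}B\Big).
\end{equation}

To bound $\dd^{(h)}$, let $\mathbf z^{(h)}$ be noiseless gradient descent from the start of the round, and let $s_k^{(h)}=\|\w_k^{(h)}-\mathbf z^{(h)}\|$. A gradient step is $(1+a)$-Lipschitz, so
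\[
\E(s_k^{(h+1)})^2\le q\,\E(s_k^{(h)})^2+\frac{a^2\sigma^2}{b_k},
\qquad\text{and hence}\qquad
\E(s_k^{(h)})^2\le\frac{a^2\sigma^2}{b_k}\,\frac{q^h-1}{q-1}.
\]
By smoothness and the triangle inequality,
\[
\|\dd^{(h)}\|\le\sum_k\sum_{j\ne k}p_kp_j\|\w_k^{(h)}-\w_j^{(h)}\|\le2\sum_kp_k(1-p_k)s_k^{(h)} .
\]
At most one share exceeds $1/2$, and for that share $1-p_k=\sum_{j\ne k}p_j\le\sqrt\kappa$. Thus $\sum_k\sqrt{p_k}(1-p_k)\le2\sqrt\kappa$. Minkowski's inequality now yields
\begin{equation}
\sum_{h=0}^{H-1}\E\|\dd^{(h)}\|^2\le\frac{16\kappa\sigma^2}B\cdot\frac{a^2\big(A^2-1-H(q-1)\big)}{(q-1)^2}\le\frac{8\kappa\sigma^2}B(A-1)^2 .
\end{equation}
The last step uses $q-1\ge2a$, $H(q-1)\ge2\ln A$, and $A^2-1-2\ln A\le2(A-1)^2$. The third inequality holds because both sides vanish at $A=1$ and the right side minus the left has derivative $2(A-1)^2/A$.

The weights in square brackets in \eqref{eq:onestep} sum to $\pi_n$ over round $n$. Draw the output with probabilities proportional to these weights. Summing \eqref{eq:onestep} over all steps and using $a_nH_n\le\frac43\pi_n$ gives \eqref{eq:upper}. \hfill$\square$

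\subsection{Construction for One Round}\label{app:gadget}

Fix a round with $0<a<4$, a height $E>0$, and an integer $m\ge1$. Let $M_0\ge48$ be a universal constant, to be chosen in Lemma~\ref{lem:gadget}. Let $J$ be the least integer with $M:=1+Ja\ge M_0$, so that $M<M_0+4$. Put $r_i=1+ia$ for $0\le i\le J$.

Call device $k$ a \emph{minority} device if $p_k\le1/2$. A \emph{label} is a pair $\lambda=(b,j)$, where $b$ is the batch size of a minority device and $j\in\{1,\dots,m\}$. Its \emph{scale} is $R_\lambda=\sqrt{EB/(\kappa b)}$. We work in the orthogonal sum
\[
\mathcal Z=\mathbb R\e_0\oplus\bigoplus_\lambda\mathcal Z_\lambda,
\]
where $\e_0$ is a unit vector and each $\mathcal Z_\lambda$ is a copy of $\mathbb C^m$, regarded as a real Euclidean space. Real and purely imaginary vectors are thus orthogonal.

Fix once and for all a smooth function $\vartheta$ on $[0,1]$ that vanishes on $[0,3/4]$ and increases to a right angle at $1$. For a real unit vector $\e\in\mathcal Z_\lambda$ and $1\le r\le M$, define
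\begin{equation}
\X(\e,r)=r\exp\big(\mathrm i\vartheta(r/M)\big)\,\e+r\sin\big(\vartheta(r/M)\big)\,\e_0 .
\end{equation}
This curve starts along $\e$ and ends at $M(\mathrm i\e+\e_0)$. Its component in $\mathcal Z_\lambda$ has norm $r$. With dots denoting derivatives in $r$,
\begin{equation}\label{eq:curve}
\|\X\|\le\sqrt2M,\qquad\|\dot\X\|=O(1),\qquad\|\ddot\X\|=O(1/M),
\end{equation}
and $\|\dot\X\|$ does not depend on $\e$. Throughout this subsection, implied constants depend only on $\vartheta$.

We prescribe three types of jets, writing $R=R_\lambda$.
\begin{itemize}
\item \emph{Ridge jets:} $(\y,-\y,-\frac12\|\y\|^2)$ for every real $\y\in\mathcal Z_\lambda$ with $\|\y\|\le R$. These include the zero jet $(\mathbf0,\mathbf0,0)$.
\item \emph{Path jets:} for every real unit vector $\e\in\mathcal Z_\lambda$ and $0\le i<J$,
\[
\x=R\,\X(\e,r_i),\qquad
\g=R\,\frac{\X(\e,r_i)-\X(\e,r_{i+1})}a,\qquad
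v=-R^2\Big(\frac12+\int_1^{r_i}\|\dot\X\|^2\,dr\Big).
\]
\item \emph{Landing jets:} $(\x,\mathbf0,E)$ for every point
\begin{equation}\label{eq:landing}
\x=\sum_{k\ \mathrm{minority}}p_kR_{\lambda_k}M(\mathrm i\e_k+\e_0),
\end{equation}
where the labels $\lambda_k=(b_k,j_k)$ are distinct and each $\e_k\in\mathcal Z_{\lambda_k}$ is a real unit vector.
\end{itemize}
By the definition of $\kappa$, the $\e_0$-coordinate of every landing point is $M\sqrt E$.

\begin{Lemma}\label{lem:gadget}
If the universal constant $M_0$ is large enough, all these jets are pairwise compatible. They therefore belong to a $1$-smooth function $\phi:\mathcal Z\to\mathbb R$.
\end{Lemma}

\begin{proof}
For a pair of jets, let $d=\|\x-\x'\|$. We use three sufficient conditions for \eqref{eq:compat}.
\begin{itemize}
\item[(O)] Each jet is compatible with the zero jet, and $\x,\g$ are both orthogonal to $\x',\g'$. Adding the two inequalities for the zero jet then gives \eqref{eq:compat}.
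\item[(W)] $\|\g-\g'\|=O(d/M)$ and $|v'-v-\langle\g,\x'-\x\rangle|=O(d^2/M)$. The left side of \eqref{eq:compat} is then $O(d^2/M)$, and the right side is $(\frac14-O(M^{-2}))d^2$. This suffices for large $M_0$.
\item[(S)] For some $S>0$, both gradients are $O(S)$, both values are $O(MS^2)$, and $d\ge MS/12$. This implies (W).
\end{itemize}
By \eqref{eq:curve}, every ridge or path jet of scale $R$ has gradient $O(R)$ and value $O(MR^2)$.

Call a jet \emph{straight} if it is a ridge jet or a path jet with $r_{i+1}\le3M/4$. Call the other path jets \emph{curved}. A curved jet has $r_i>3M/4-4\ge2M/3$. The straight jets of label $\lambda$ are jets of a single function on the real subspace of $\mathcal Z_\lambda$, equal to $-\frac12\|\y\|^2$ for $\|\y\|\le R$ and to $\frac12R^2-R\|\y\|$ otherwise. This function is $1$-smooth, since its gradient is minus the projection onto a ball.

\emph{Case 1: neither jet is curved.} Two straight jets with the same label are compatible by Lemma~\ref{lem:interp}. Those with different labels satisfy (O). Two landing jets have equal values and zero gradients, so they are compatible. A landing jet is compatible with the zero jet, because $E\le\frac14M^2E\le\frac14\|\x\|^2$. Its components in the spaces $\mathcal Z_\lambda$ are purely imaginary, so it satisfies (O) with every straight jet.

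In the remaining cases, the first jet is curved, with label $\lambda$ and scale $R$.

\emph{Case 2: the second jet has label $\lambda$, and its component in $\mathcal Z_\lambda$ has norm at most $MR/2$.} Then $d\ge MR/6$, and (S) holds with $S=R$. In particular, every curved jet is compatible with the zero jet.

\emph{Case 3: the second jet has another label, of scale $R'$.} If it is straight, (O) holds. If it is curved, then $d\ge\frac23M\max(R,R')$, and (S) holds with $S=\max(R,R')$.

\emph{Case 4: the second jet is a landing jet.} The labels in \eqref{eq:landing} are distinct and each $p_k\le1/2$. Hence the component of the landing point in $\mathcal Z_\lambda$ has norm at most $MR/2$, and $d\ge MR/6$. The $\e_0$-coordinates give $d\ge M(\sqrt E-R)$. Using the first bound if $\sqrt E\le2R$ and the second otherwise, we get (S) with $S=\max(R,\sqrt E)$.

\emph{Case 5: the second jet is a path jet of label $\lambda$ with parameter above $M/2$.} By scaling, take $R=1$. Let the jets have parameters $(\e,r)$ and $(\e',r')$. Comparing norms in $\mathcal Z_\lambda$ gives $|r-r'|\le d$. Moreover,
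\[
r'\|\e-\e'\|=\|\X(\e,r')-\X(\e',r')\|\le d+O(|r-r'|),
\]
so $\|\e-\e'\|=O(d/M)$. The gradient $\g=-\frac1a\int_r^{r+a}\dot\X(\e,s)\,ds$ is $O(1)$-Lipschitz in $\e$ and $O(1/M)$-Lipschitz in $r$. Hence $\|\g-\g'\|=O(d/M)$. For the values, we have the identity
\[
v'-v-\langle\g,\x'-\x\rangle
=-\int_r^{r'}\big\langle\dot\X(\e,s)+\g,\ \dot\X(\e,s)\big\rangle\,ds
-\big\langle\g,\ \X(\e',r')-\X(\e,r')\big\rangle .
\]
By \eqref{eq:curve}, the integral is $O\big(|r-r'|(|r-r'|+a)/M\big)$. This is $O(d^2/M)$, because $|r-r'|$ is either zero or at least $a$. The component of $\g$ in $\mathcal Z_\lambda$ is a bounded complex multiple of $\e$. The last term is therefore
\[
O(M)\,|\langle\e,\e'-\e\rangle|=O(M)\|\e-\e'\|^2=O(d^2/M).
\]
Thus (W) holds. The five cases cover all pairs, and Lemma~\ref{lem:interp} supplies $\phi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

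Take $C_0=12\exp(2M_0+14)$ and $C_1=2(M_0+4)^2+1$. By \eqref{eq:budget}, we can choose $\epsilon'=G^2\in(\epsilon,2\epsilon]$ with
\begin{equation}\label{eq:G}
G^2\Big(\sum_{n\ \mathrm{subcritical}}\pi_n+V\Big)\le\Delta .
\end{equation}
The common dataset is $\{1,\dots,m\}\times\{-1,1\}$, where $m\ge(\sum_nH_nB_n)^2/\delta$. Call a run \emph{collision-free} if all samples $(j,\varsigma)$ drawn during it have distinct indices $j$. By a union bound, this has probability at least $1-\delta$.

We first describe collision-free runs on an auxiliary function $\Phi$. We then modify $\Phi$ away from these runs to meet Assumption~\ref{as:gap}.

\emph{Step 1: the slope.} List all local steps of all rounds in order. Set $u_0=0$, and set $u_{i+1}=u_i+a_nG$ when step $i$ belongs to round $n$. Define
\[
\psi(0)=0,\qquad\psi'(u)=-G+\min_i|u-u_i| .
\]
This function is $1$-smooth, and $\psi'(u_i)=-G$. Hence gradient step $i$ takes $u_i$ to $u_{i+1}$. Integration shows that this step changes $\psi$ by $-G^2a_n(1-a_n/4)$.

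\emph{Step 2: the auxiliary function.} Call a round \emph{active} if it is supercritical and $a_n<4$. Every other supercritical round has $\pi_n=0$. For each active round, let $\phi_n$ on $\mathcal Z_n$ be given by Lemma~\ref{lem:gadget} with $E_n=G^2\pi_n$. Also introduce a \emph{tag} variable $\mathbf t_n\in\mathbb R^m$. On the orthogonal sum of all these spaces, put
\begin{equation}
\Phi\big(u,(\x_n,\mathbf t_n)_{n\ \mathrm{active}}\big)=\psi(u)+\sum_{n\ \mathrm{active}}\phi_n(\x_n).
\end{equation}
This function is $1$-smooth, does not depend on the tags, and vanishes at the origin.

\emph{Step 3: the noise.} In an active round, put $H'=H-1-J$. Since $a(J+1)\le M_0+7$, supercriticality gives
\[
q^{H'}\ge A^2\exp(-2M_0-14)\ge12(1+\gamma).
\]
In particular, $H'\ge1$. Define $\tilde\sigma>0$ by
\begin{equation}\label{eq:amp}
\tilde\sigma^2=\frac{EB(2+a)}{\kappa a\,(q^{H'}-1)} .
\end{equation}
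From $E\le2\epsilon aH$ and $a<4$, we get $\tilde\sigma^2\le12\gamma\sigma^2/(q^{H'}-1)\le\sigma^2$.

At a query point $\w$, the sample $(j,\varsigma)$ returns $\nabla\Phi(\w)+\varsigma\,\mathbf n_j(\w)$. The noise never affects $u$, so the $u$-coordinate of $\w$ identifies the round $n$ and the step $h<H_n$. In an active round, we set $\mathbf n_j(\w)$ as follows.
\begin{itemize}
\item For $h=0$, it is $\sigma$ times the $j$th basis vector of the tag space of round $n$.
\item For $1\le h\le H'$, suppose that $\mathbf t_n$ has $b\le B/2$ nonzero entries, the first at position $j_0$. Then it is $\tilde\sigma$ times the $j$th real basis vector of the block $\mathcal Z_{(b,j_0)}$ of round $n$.
\end{itemize}
In all other cases, $\mathbf n_j(\w)=\mathbf0$. This rule depends only on the point and the sample, so it is the same for all devices.

\emph{Step 4: collision-free runs.} Consider an active round $n$. Until it starts, $\x_n$ and $\mathbf t_n$ remain zero. After its first step, the tag of device $k$ has exactly $b_k$ nonzero entries, and different devices have disjoint supports. The minority devices thus acquire distinct labels $\lambda_k=(b_k,j_k)$. A device with $p_k>1/2$ receives no further noise in the round and keeps $\x_n=\mathbf0$.

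During the next $H'$ steps, a minority device follows the ridge jets of its label. Each step multiplies its position $\y\in\mathcal Z_{\lambda_k}$ by $1+a$ and adds an orthogonal vector of squared norm $a^2\tilde\sigma^2/b_k$. The norm of $\y$ increases at each step, and by \eqref{eq:amp} it ends at
\[
\|\y\|^2=\frac{a^2\tilde\sigma^2}{b_k}\,\frac{q^{H'}-1}{q-1}=\frac{EB}{\kappa b_k}=R_{\lambda_k}^2 .
\]
Thus $\y=R_{\lambda_k}\X(\e_k,1)$ for some real unit vector $\e_k$. The last $J$ steps are noiseless and follow the path jets to $R_{\lambda_k}M(\mathrm i\e_k+\e_0)$. Aggregation therefore produces a landing point \eqref{eq:landing}. There $\phi_n=G^2\pi_n$ and $\nabla\phi_n=\mathbf0$, so $\x_n$ never moves again.

Let $\mathcal W$ be the finite set of all local and averaged models in all collision-free runs. At each point of $\mathcal W$, the $u$-component of $\nabla\Phi$ is $-G$. Hence $\|\nabla\Phi\|^2\ge\epsilon'$ on $\mathcal W$.

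\emph{Step 5: the loss gap.} Consider a point of $\mathcal W$ in round $n$. The slope contributes at least $-G^2\sum_{n'\le n}\pi_{n'}$ to $\Phi$. Each earlier active round $n'$ contributes $G^2\pi_{n'}$ and has zero gradient. Later rounds contribute zero value and zero gradient. If round $n$ is active, then $1$-smoothness, the zero jet, and \eqref{eq:curve} give
\[
\phi_n(\x_n)-\tfrac12\|\nabla\phi_n(\x_n)\|^2\ge-\|\x_n\|^2\ge-2M^2\max_\lambda R_\lambda^2=-\frac{2M^2G^2\pi_n}{\kappa_n\min_kp_{k,n}} .
\]
The norm bound holds for averaged models by convexity. Adding the contributions, and using $\kappa_n\min_kp_{k,n}\le1$ and \eqref{eq:G}, we find
\[
\Phi-\tfrac12\|\nabla\Phi\|^2\ge-G^2\Big(\sum_{n'\ \mathrm{subcritical}}\pi_{n'}+\pi_n+\frac12+\frac{2(M_0+4)^2\pi_n}{\kappa_n\min_kp_{k,n}}\Big)\ge-\Delta .
\]
Apply Lemma~\ref{lem:interp} to the jets of $\Phi$ on $\mathcal W$. It yields a $1$-smooth function $F\ge-\Delta$ with the same jets on $\mathcal W$. In particular, $F(\mathbf0)=0$, so Assumptions~\ref{as:smooth} and~\ref{as:gap} hold.

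\emph{Step 6: the sample losses.} Let $\mathcal Q\subseteq\mathcal W$ be the set of query points. Choose $\omega>0$ so that the balls of radius $\omega$ around them are disjoint. Define
\[
l\big(\w;(j,\varsigma)\big)=F(\w)+\varsigma\sum_{\x\in\mathcal Q}\Big(1-\frac{\|\w-\x\|}\omega\Big)_+^2\big\langle\mathbf n_j(\x),\w-\x\big\rangle .
\]
These losses are continuously differentiable, and their average is $F$. With $s=\|\w-\x\|/\omega\le1$, the gradient of a summand is a symmetric matrix applied to $\mathbf n_j(\x)$. Its eigenvalues are $(1-s)^2$ and $(1-s)(1-3s)$, both of which lie in $[-1,1]$. The gradient noise therefore has norm at most $\sigma$ everywhere, which gives Assumption~\ref{as:noise}. At $\x\in\mathcal Q$, the noise equals $\varsigma\,\mathbf n_j(\x)$.

By induction on the steps, every collision-free run on this instance coincides with the run in Step~4. This proves both properties. Finally, choosing $\delta$ with $(1-\delta)\epsilon'>\epsilon$ shows that no output rule achieves accuracy $\epsilon$. \hfill$\square$

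\subsection{Proofs of Corollaries~\ref{cor:critical} and~\ref{cor:law}}\label{app:cor}

We first locate the maximum of $\rho$. For $1\le a<4$, the inequality $\ln(1+a)\le a/\sqrt{1+a}$ gives
\[
(\ln\rho)'(a)=\frac1a-\frac1{(1+a)\ln(1+a)}-\frac1{4-a}\le\frac1{1+a+\sqrt{1+a}}-\frac13<0 .
\]
Since $\rho(0^+)=1<\rho(1)$, the maximum is attained in $(0,1)$.

For Corollary~\ref{cor:critical}, note that $\gamma=A^2B/B_{\sf c}$. If $B\le B_{\sf c}/(2C_0)$, then $C_0(1+\gamma)\le A^2$. Every round is then supercritical, and Theorem~\ref{thm:lower} excludes every $N$. The same theorem always gives $N_\epsilon\pi\ge L\Delta/\epsilon-V$. For the upper bound, we have $\kappa\ge1$ and $aH\le A^2$. The square bracket in \eqref{eq:upper} is thus at most $34\epsilon B_{\sf c}/B\le\theta^2\epsilon$. Hence the schedule is feasible once $L\Delta/(N\pi)\le(1-2\theta)\epsilon$.

For Corollary~\ref{cor:law}, put $\Gamma=B\epsilon/(\kappa\sigma^2)$, so that $\gamma=H\Gamma$. Since $\kappa\le K$, we have $\Gamma\to\infty$ uniformly in the shares. If $H$ is supercritical, then $N_\epsilon=\infty$ for all large $\Delta$. Otherwise,
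\[
2H\ln(1+a)\le\ln\Gamma+\ln H+O(1),
\]
which forces $2H\ln(1+a)\le(1+o(1))\ln\Gamma$. Then $\pi\le(\frac12+o(1))\rho(a)\ln\Gamma$, and the lower bound follows from $N_\epsilon\pi\ge L\Delta/\epsilon-V$.

Conversely, take $H=\lfloor\ln\Gamma/(2\ln(1+a))\rfloor$. Then $A^2\le\Gamma$, and the square bracket in \eqref{eq:upper} is at most $2\sigma^2/B+32\epsilon/H=o(1)$. Choose $\theta=o(1)$ so that this quantity equals $\theta^2\epsilon$. As above, $N_\epsilon\le\lceil L\Delta/((1-2\theta)\epsilon\pi)\rceil$, and now $\pi=(\frac12+o(1))\rho(a)\ln\Gamma$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:boundary}}\label{app:boundary}

Suppose that $(\frac52N+\frac12)\epsilon<\Delta$, and choose $G^2>\epsilon$ with $(\frac52N+\frac12)G^2\le\Delta$. We use a noiseless scalar instance. For $0\le i\le NH$, let
\[
g_i=G(1+a)^{-\operatorname{dist}(i,H\mathbb Z)},\qquad u_0=0,\qquad u_{i+1}=u_i+ag_i .
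\]
Let $-F'$ interpolate the values $g_i$ linearly at the points $u_i$. Let it equal $G$ to the left of $u_0$, and let it fall with slope $-1$ after $u_{NH}$ until it reaches zero, where it stays. Since $|g_{i+1}-g_i|\le ag_i$, the function $F$ is $1$-smooth. The iterates are the points $u_i$.

Step $i$ lowers $F$ by $ag_i(g_i+g_{i+1})/2\le\frac{q-1}2g_i^2$. A round therefore lowers it by at most
\[
\frac{q-1}2G^2\Big(1+2\sum_{j\ge1}q^{-j}\Big)=\frac{q+1}2G^2\le\frac52G^2 .
\]
The final tail lowers it by $G^2/2$, so Assumption~\ref{as:gap} holds. Every round-boundary model has squared gradient $G^2>\epsilon$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:latency}}\label{app:latency}

Consider an $\epsilon$-feasible schedule in \eqref{eq:problem}, and let $S_n=H_nB_n$. Since $\kappa_n\ge1/B_n$, we have $\gamma_n\le S_n^2\epsilon/\sigma^2$. For a balanced schedule,
\[
\kappa_n\ge\sum_{k:\,p_{k,n}\le1/2}p_{k,n}\ge1-p_0,
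\qquad\text{so}\qquad
\gamma_n\le\frac{S_n\epsilon}{(1-p_0)\sigma^2}.
\]
Put $\chi=1$ in the general case and $\chi=\frac12$ in the balanced case. Then $\frac12\ln(C_0(1+\gamma_n))\le\chi\ln(cS_n)$, where $c\ge1$ depends only on the fixed parameters.

Each device processes at most $f_k\tau_n/W$ samples in round $n$, so $S_n\le f_\Sigma\tau_n/W$. Let $\bar\tau=T_{\sf e2e}/N$. By \eqref{eq:capacity}, the bound $V\le2C_1S_{\max}^2$, and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\frac{L\Delta}\epsilon-2C_1S_{\max}^2\le\chi\rho^*\,T_{\sf e2e}\,\frac{\ln(cf_\Sigma\bar\tau/W)}{\bar\tau} .
\end{equation}
Each summand in \eqref{eq:capacity} is at most $\chi\ln(cS_{\max})$, so $N\to\infty$ as $\Delta\to\infty$, uniformly over feasible schedules. Since $\tau_n\ge\max_kT_{k,n}^{\sf cmm}$, it follows that $\liminf\bar\tau\ge\bar T$. For large $\bar T$, the last fraction in \eqref{eq:jensen} is decreasing on $[\bar T/2,\infty)$. Hence
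\[
\liminf_{\Delta\to\infty}\frac{T_{\sf e2e}}{L\Delta/\epsilon}\ge\frac{\bar T}{\chi\rho^*\ln(c\bar S)},
\]
which gives both lower bounds.

Now take the schedules in \eqref{eq:design}. They have $HB=O(\bar S/\ln\bar S)$. For large $\bar T$, they therefore respect the cap and spend $o(\bar T)$ seconds per round on computation. Their long-run time per round is $(1+o(1))\bar T$. The first schedule has $\kappa=(K-1)^2/B$, and the second has $\kappa=K$. In both cases,
\[
\ln\frac{B\epsilon}{\kappa\sigma^2}=(2\chi+o(1))\ln\bar S .
\]
Their value of $H$ is the one used in the proof of Corollary~\ref{cor:law}. Thus $\limsup_{\Delta\to\infty}\epsilon N_\epsilon/(L\Delta)\le(1+o(1))/(\chi\rho^*\ln\bar S)$. Multiplying by the time per round gives both upper bounds. \hfill$\square$

\end{document}
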